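\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\gm}{\overline{\varphi}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{On Three-Component Homoscedastic Gaussian Mixtures:\\
A Short Proof of the Bounds on Critical Points and Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Three Gaussian densities with a common covariance matrix can form a mixture with more than three modes. Okuno and Kabata proved that such a mixture has at most $15$ critical points and at most $8$ modes, with no finiteness or non-degeneracy hypothesis. We give a short, self-contained proof of both bounds. When a side of the triangle of centers and the corresponding altitude are taken as axes, the variables separate and the gradient factors through a triangular matrix. This one identity describes the critical points by a level set of a function on two half-lines, and it also gives the sign of the Hessian determinant. Rolle's theorem is then the only counting tool needed. The proof uses no Morse theory, no expansion of coefficients, and no separate treatment of collinear centers or zero weights. It also gives a bound cubic in $k$ for $k$ components when all centers but one are collinear.
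\end{abstract}

\section{Introduction}

In clustering with a Gaussian mixture, the modes of the density are often read as groups in the data. One would therefore like to know how many modes $k$ components can create. On the real line the answer is $k$~\citep{cw2003number}. In the plane, three components with the same covariance can already create four~\citep{cw2003isotropic}.

Upper bounds are harder to obtain, because the critical points solve a transcendental system and may be degenerate. The general mode bounds of \citet{amendola2020} and \citet{nguyen2026} were proved under the hypothesis that there are finitely many modes. For three components with a common covariance, \citet{okuno2026three} removed this hypothesis and obtained the bounds of $15$ critical points and $8$ modes.

This paper gives a simpler proof of their two bounds. The starting point is that any three points lie on two perpendicular lines. With these lines as axes, the mixture is a Gaussian factor times $A(x)+ce^{hy}$, where $A$ is convex. We carry out the calculation in terms of $A$, and use its explicit form only at the end.

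Section~\ref{sec:problem} fixes the notation and describes earlier results and their proofs. Section~\ref{sec:bounds} states and proves the bounds. Section~\ref{sec:conclusion} records an extension to more components.

\section{The Mode-Counting Problem for Homoscedastic Mixtures}
\label{sec:problem}

An invertible linear change of variables turns a common covariance matrix into the identity and preserves critical points and local maxima. We therefore consider
\[
\gm(\bm{x})=\sum_{j=1}^k w_j\,\varphi(\bm{x}-\bm{\mu}_j),
\qquad \bm{x}\in\mathbb{R}^d,
\]
where $\varphi$ is the standard Gaussian density, $\bm{\mu}_j\in\mathbb{R}^d$, $w_j\ge0$, and $\sum_jw_j=1$. A \emph{mode} is a local maximum point of $\gm$, not assumed to be strict or isolated.

\subsection{Known lower bounds}

Duistermaat's example, reported by \citet{cw2003isotropic}, places equal weights at the vertices of an equilateral triangle of suitable size and has four modes. \citet{edelsbrunner2013} analyzed its analogue for regular simplices, where $k$ components give $k+1$ modes.

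\subsection{Known upper bounds and their proofs}
\label{subsec:upper}

The bounds of \citet{amendola2020} and \citet{nguyen2026} rest on fewnomial theory~\citep{khovanskii1991}. For three homoscedastic components in the plane, they give $42592$ and $72$ modes, respectively. Finiteness has since been proved for every $k$ by \citet{wang2026} in the homoscedastic case, and by \citet{amendola2026} and \citet{okuno2026finite} in general.

The closest work is that of \citet{okuno2026three}. After setting aside degenerate configurations, they pass to barycentric and then to log-ratio coordinates, and eliminate one variable. This leaves a function involving a logarithm, and they bound the number of components of its domain. They count the zeros of its derivative through an exponential polynomial, whose coefficients are expanded in a supplement. Their mode bound then follows from the Morse-theoretic and tilting results of \citet{nguyen2026}.

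More recently, \citet{okahara2026} proved the sharp bound of four modes by a considerably longer analysis of the stationary branches of a free energy. Their theorem concerns modes only, and their proof invokes the finiteness statement of \citet{okuno2026three}, which is reproved below. We do not recover their sharp bound.

\section{Bounding the Numbers of Critical Points and Modes}
\label{sec:bounds}

We prove Theorems~1 and~2 of \citet{okuno2026three}.

\begin{theorem}
\label{theo:critical}
For $k=3$, in every dimension $d\ge1$ and for all centers and non-negative weights, $\gm$ has at most $15$ critical points, degenerate ones included. In particular, they are all isolated.
\end{theorem}

\begin{theorem}
\label{theo:modes}
Every mixture as in Theorem~\ref{theo:critical} has at most $8$ modes.
\end{theorem}

We keep the counting plan of Okuno and Kabata: eliminate a variable, apply Rolle's theorem, and compensate for an exceptional line by a multiple zero. For non-collinear centers and positive weights, their univariate function is, up to an affine change of variable, the logarithm of the function $R/c$ below. The new ingredients are the separated form~\eqref{eq:separated} and the factorization~\eqref{eq:factor}. They make four parts of the earlier proof unnecessary.
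\begin{itemize}
\item Barycentric coordinates are not used, so degenerate configurations need no separate argument.
\item The function $R$ is defined on at most two half-lines, by convexity alone, so no zero count is needed to describe its domain.
\item The exponential polynomial appears as a cubic form in $A,A',A''$, so its coefficients need not be computed.
\item The Hessian determinant is read off from~\eqref{eq:factor}, so alternation of signs replaces Morse theory.
\end{itemize}

\subsection{Zeros of exponential polynomials}

Let $D$ denote differentiation. The operator $(D-\lambda)^{m+1}$ annihilates $p(x)e^{\lambda x}$ whenever $p$ is a polynomial of degree at most $m$. The following consequence of Rolle's theorem is classical; see \citet[Part~V]{polya1976}.

\begin{lemma}
\label{lem:zeros}
Let $f\not\equiv0$ be real analytic on $\mathbb{R}$, and suppose that $(D-\lambda_1)\cdots(D-\lambda_n)f=0$ for real numbers $\lambda_j$, not necessarily distinct. Then $f$ has at most $n-1$ real zeros, counted with multiplicity.
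\end{lemma}

\begin{proof}
Put $g=(D-\lambda_n)f=e^{\lambda_nx}(e^{-\lambda_nx}f)'$. If $g\equiv0$, as happens when $n=1$, then $f$ is a nonzero multiple of $e^{\lambda_nx}$ and has no zeros. Otherwise $g$ has at most $n-2$ zeros by induction, and $f$ has at most one more by Rolle's theorem.
\end{proof}

\subsection{Critical-point equations in separated variables}

If the centers lie in $\mathbb{R}^m\times\{\bm{0}\}$, then $\gm$ is the product of an $m$-variate mixture and a standard Gaussian density in the other variables. Its critical points and modes are those of the $m$-variate mixture, with zeros appended. Since three points lie in a plane, we may take $d=2$, adding a variable if $d=1$.

Relabel the components so that $w_3>0$. Take a line through $\bm{\mu}_1$ and $\bm{\mu}_2$ as the $x$-axis, and the perpendicular through $\bm{\mu}_3$ as the $y$-axis. Thus $\bm{\mu}_1=(a_1,0)$, $\bm{\mu}_2=(a_2,0)$, and $\bm{\mu}_3=(0,h)$, with no restriction on the real numbers $a_1,a_2,h$. Then
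\begin{equation}
\label{eq:separated}
\gm(x,y)=\varphi(x,y)\{A(x)+ce^{hy}\},
\qquad
A(x)=c_1e^{a_1x}+c_2e^{a_2x},
\end{equation}
where $c_j=w_je^{-a_j^2/2}\ge0$ and $c=w_3e^{-h^2/2}>0$. Differentiation gives $\nabla\gm=\varphi\cdot(P,Q)$, with
\[
P=A'(x)-x\{A(x)+ce^{hy}\},
\qquad
Q=(h-y)ce^{hy}-yA(x).
\]

\subsection{Recasting the critical points as a level set}

Let $U=\{x\in\mathbb{R}\mid xA'(x)>0\}$. Since $A'$ is non-decreasing, each of $U\cap(-\infty,0)$ and $U\cap(0,\infty)$ is empty or an open half-line. On $U$, define
\[
K=\frac{A'}{x}-A,
\qquad
Y=h\Bigl(1-\frac{xA}{A'}\Bigr),
\qquad
R=Ke^{-hY}.
\]
Neither $U$ nor these functions depend on $c$.

\begin{lemma}
\label{lem:level}
The critical points of $\gm$ with $x\in U$ are exactly the points $(x,Y(x))$ with $R(x)=c$. At such a point, the Hessian determinant of $\gm$ has the sign of $-A'(x)R'(x)$. Any other critical point lies on the line $x=0$, and can occur only if $A'(0)=0$.
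\end{lemma}

\begin{proof}
If $P=0$, then $A'(x)$ is a positive multiple of $x$. Hence $x\in U$ or $x=0=A'(0)$, which is the last assertion. For $x\in U$, the definitions of $K$ and $Y$ give
\begin{equation}
\label{eq:factor}
\begin{pmatrix}P\\ Q\end{pmatrix}
=
\begin{pmatrix}x&0\\ y-h&A'/x\end{pmatrix}
\begin{pmatrix}K-ce^{hy}\\ Y-y\end{pmatrix}.
\end{equation}
The square matrix has determinant $A'\ne0$. So $P=Q=0$ if and only if $y=Y$ and $K=ce^{hY}$, which is the first assertion. At such a point the column on the right vanishes, and differentiating~\eqref{eq:factor} yields
\[
\det\nabla^2\gm
=\varphi^2A'\det\begin{pmatrix}K'&-hK\\ Y'&-1\end{pmatrix}
=-\varphi^2A'(K'-hKY')
=-\varphi^2e^{hY}A'R'.
\qedhere
\]
\end{proof}

\subsection{Counting the critical points}
\label{subsec:critical}

\begin{proof}[Proof of Theorem~\ref{theo:critical}]
The function $y\mapsto Q(0,y)$ is negative for large $y$ and is annihilated by $D^2(D-h)^2$. By Lemma~\ref{lem:zeros}, the line $x=0$ contains at most $3$ critical points.

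To count the solutions of $R=c$, put
\[
W=AA''-(A')^2=c_1c_2(a_1-a_2)^2e^{(a_1+a_2)x}.
\]
We have $x^2K'=xA''-(1+x^2)A'$ and $(A')^2Y'=-h(AA'-xW)$. Therefore $x^2(A')^2e^{hY}R'=G$ on $U$, where
\begin{equation}
\label{eq:G}
G=(A')^2\{xA''-(1+x^2)A'\}+h^2x\,(A'-xA)(AA'-xW)
\end{equation}
is analytic on all of $\mathbb{R}$.

Since $|A'|\le A\max_j|a_j|$, we have $R\le0$ for large $|x|$ in $U$. If $G\equiv0$, then $R$ is a non-positive constant on each half-line, so $R=c$ has no solution and we are done. Assume $G\not\equiv0$.

Formula~\eqref{eq:G} is a cubic form in $A,A',A''$ with polynomial coefficients. Its exponents are therefore $3a_1$, $2a_1+a_2$, $a_1+2a_2$, and $3a_2$. The coefficients have degree at most $2$ in $x$, apart from the term $h^2x^3AW$, which involves only the two middle exponents. Hence
\[
(D-3a_1)^3\,(D-2a_1-a_2)^4\,(D-a_1-2a_2)^4\,(D-3a_2)^3\,G=0,
\]
and $G$ has at most $13$ zeros, counted with multiplicity, by Lemma~\ref{lem:zeros}. Rolle's theorem on each half-line gives
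\[
\#\{x\in U\mid R(x)=c\}\le 2+\#\{x\in U\mid G(x)=0\}.
\]

If $A'(0)\ne0$, Lemma~\ref{lem:level} now gives at most $2+13=15$ critical points. If $A'(0)=0$, each summand of~\eqref{eq:G} has three factors vanishing at $0\notin U$. Then $G$ has at most $10$ zeros in $U$, and together with the line $x=0$ there are at most $2+10+3=15$ critical points.
\end{proof}

\subsection{Counting the modes}

We use the standard fact that strict maxima survive small perturbations, as do \citet{amendola2020}, \citet{nguyen2026}, and \citet{okahara2026}.

\begin{proof}[Proof of Theorem~\ref{theo:modes}]
By Theorem~\ref{theo:critical} there are finitely many modes. Each is strict, because sufficiently close points of equal height would also be modes. Choose disjoint closed discs centered at the modes such that, on each disc, $\gm$ is larger at the center than anywhere on the boundary. These inequalities persist under small changes of $a_1,c_1,c$ in~\eqref{eq:separated}, so every disc still contains a mode. Rescaling to restore $\sum_jw_j=1$ does not move the modes. It thus suffices to prove the bound after such a change.

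First increase $c_1$ and move $a_1$ slightly, so that $A'(0)=a_1c_1+a_2c_2\ne0$. All critical points then have $x\in U$. By Section~\ref{subsec:critical}, either $R'$ has finitely many zeros or $R$ is constant on each half-line. In both cases $R$ has finitely many critical values. Since $R$ does not depend on $c$, we may next move $c$ so that $R'\ne0$ at every solution of $R=c$.

On each half-line, $A'$ has constant sign, whereas $R'$ has opposite signs at consecutive solutions of $R=c$. By Lemma~\ref{lem:level}, the Hessian determinant alternates in sign along the corresponding critical points. It cannot be negative at a mode. So a half-line with $n$ solutions contributes at most $(n+1)/2$ modes, and the total is at most $\lfloor(15+2)/2\rfloor=8$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The bounds of $15$ critical points and $8$ modes both follow from the factorization~\eqref{eq:factor} and Rolle's theorem, uniformly in the centers and weights.

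\medskip\noindent
\textbf{Extension:} Since the proof does not use barycentric coordinates, it is not tied to three centers. Let $k\ge3$, let $\bm{\mu}_1,\ldots,\bm{\mu}_{k-1}$ be collinear, and let $\bm{\mu}_k$ be arbitrary with $w_k>0$. The proof of Theorem~\ref{theo:critical} applies with
\[
A=\sum_{j<k}c_je^{a_jx},
\qquad
W=\sum_{i<j<k}c_ic_j(a_i-a_j)^2e^{(a_i+a_j)x},
\]
and only the operator annihilating $G$ changes. It has a factor $(D-a_i-a_j-a_l)^4$ for each of the $\binom{k+1}{3}$ triples $i\le j\le l<k$, with the power lowered to $3$ for the $k-1$ triples with $i=j=l$. As before, the number of critical points exceeds the order of this operator by at most one. Such a mixture therefore has at most
\[
4\binom{k+1}{3}-k+2
\]
critical points, which is $15$ for $k=3$.

\end{document}
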